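# Two-Batch SAM: Identifying the Implicit Regularizer of Noise Tolerance Pre-training in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private fine-tuning adds noise to the parameters of a model, so it is desirable to start from a checkpoint that tolerates such noise. DPAdapter seeks one with a variant of sharpness-aware minimization (SAM) that computes the perturbation on a batch of size $m_1$ and the update on a separate batch of size $m_2$. The known implicit-bias theorems for SAM do not say which kind of robustness this variant optimizes.

We answer this question for noiseless regression with $r$-dimensional Gaussian inputs and a smooth, full-rank parametrization, in the limit of small step size and radius. We assume that $r$ is large, that both batches are polynomially large but polynomially smaller than an effective dimension, and that the Hessian $H$ is polynomially conditioned and satisfies a gap condition. The drift along the minimizers is then a positive multiple of the negative gradient of an explicit norm $R_p(H)$, up to a vanishing error per unit of relative change in $H$. The batch sizes enter only through $p=m_1m_2/r$. As $p$ grows, the norm passes from the Frobenius norm to the operator norm, with an explicit threshold. It is not the trace, which governs the loss under Gaussian parameter noise. In one family of models, enlarging the perturbation batch makes the resulting checkpoint polynomially *less* noise tolerant.

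## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] adds Gaussian noise to every update. The damage depends on the curvature of the loss, so it is natural to use public pre-training to reach a flat region before any private data is touched. Wang et al. [16] proposed DPAdapter for this purpose. It modifies SAM [10] by drawing two batches per step: a large one for the parameter perturbation and a small one for the update. Their rationale is that a large batch locates the worst-case perturbation more accurately, and that this improves tolerance to noise.

**Challenges in Analyzing Two-Batch SAM.** The convergence theorem in [16] bounds the training loss and does not distinguish between minimizers. Theorems that do distinguish them cover two extremes. Full-batch SAM reduces the top Hessian eigenvalue [4, 17], and SAM that uses one example for both gradients reduces the Hessian trace [17]. The first result rests on a deterministic two-step oscillation, and the second on the reuse of the example. Two-batch SAM has neither. Its perturbation is generated by a nonlinear Markov chain whose two noise sources both depend on the current state.

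**Our Solution.** We compute the stationary covariance of this perturbation for noiseless Gaussian regression in high dimension. Let $r$ be the input dimension and let $\lambda_1\ge\dots\ge\lambda_r$ be the nonzero eigenvalues of the Hessian $H$. Define

$$
p=\frac{m_1m_2}{r},\qquad R_p(H)=\min_{z>\lambda_1^2}\ \sqrt{pz}\,\exp\Big(-\frac12-\frac1{2p}\log\det\big(I-H^2/z\big)\Big). \tag{1}
$$

We take the step size and radius to zero, and impose the batch-size, conditioning and gap conditions of Assumption 2. Two-batch SAM then drifts along $-\nabla\log R_p(H)$, up to a positive factor and an error that vanishes as $r\to\infty$.

**Contributions.** All results concern this model and limit.

- *An explicit regularizer.* Theorem 2 identifies both the direction and the speed of the drift. Within its regime, only the product $m_1m_2$ matters. Doubling the perturbation batch has the same effect on the drift as doubling the update batch.
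- *A threshold for worst-case sharpness.* If $m_1m_2\ll r\|H\|_F^2/\lambda_1^2$, the algorithm descends the Frobenius norm. If $m_1m_2$ is much larger and $\lambda_1$ is separated from $\lambda_2$, it descends $\lambda_1$. Corollary 1 gives the transition between the two.
- *A separation from noise tolerance.* Corollary 2 gives models in which the flow is attracted to checkpoints whose loss under small Gaussian noise is $(\frac12+o(1))(r+m_1m_2/2)^{1/4}$ times the optimum. A more accurate perturbation therefore does not in general give better noise tolerance.

**Roadmap.** Section 2 gives background, and Section 3 defines the model. Section 4 states the main theorems, and Section 5 derives their consequences. Sections 6–8 cover limitations, related work and conclusions. All proofs are in Appendix A.

## 2 Background

### 2.1 Parameter Robustness

Let $\theta$ minimize a smooth loss $L$, let $H=\nabla^2L(\theta)$, and let $g$ be a standard Gaussian vector. To leading order, three notions of robustness correspond to three functions of $H$.

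**Worst-Case Sharpness.** A perturbation of norm $\rho$ can raise the loss by $\rho^2\lambda_1/2$.

**Noise Tolerance.** The random perturbation $\sigma g$ raises the expected loss by $\sigma^2\operatorname{tr}(H)/2$. This is the local analogue of the robust accuracy measured in [16], and it is the immediate cost of one injection of DP noise.

**Gradient Sensitivity.** The same random perturbation creates a gradient of norm $\sigma\|Hg\|$.

### 2.2 Two-Batch SAM

Write $L_{\mathcal B}$ for the average loss on a batch $\mathcal B$. We study

$$
\theta_{k+1}=\theta_k-\eta\,\nabla L_{\mathcal B_2}\Big(\theta_k+\rho\,\frac{\nabla L_{\mathcal B_1}(\theta_k)}{\|\nabla L_{\mathcal B_1}(\theta_k)\|}\Big), \tag{2}
$$

where $\mathcal B_1$ and $\mathcal B_2$ are fresh independent batches of sizes $m_1$ and $m_2$. This is the DPAdapter iteration with its inner maximization carried out by one normalized gradient step, as is standard for SAM.

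## 3 Problem Formulation and Key Observations

### 3.1 Problem Formulation

**Assumption 1 (Gaussian regression).** The inputs are $x\sim\mathcal N(0,I_r)$ with $r\ge2$, and the labels are $\langle\psi^*,x\rangle$. The model is $f_\theta(x)=\langle\psi(\theta),x\rangle$ for a smooth map $\psi:\mathbb R^d\to\mathbb R^r$, and the loss is half the squared error. The Jacobian $J=D\psi$ has rank $r$ on the set of minimizers $\Gamma=\{\theta:\psi(\theta)=\psi^*\}$.

Any nonsingular input covariance can be absorbed into $\psi$. Wherever their Jacobians have full rank, the assumption covers deep linear networks with scalar output, diagonal networks, and factorized matrix or tensor sensing.

On $\Gamma$ the Hessian is $H=J^\top J$. Its nonzero eigenvalues are those of $K=JJ^\top$. If the first gradient in (2) vanishes, any unit vector in the row space of $J$ may replace its direction.

**Problem Definition.** Every point of $\Gamma$ has zero loss. We ask in which direction (2) moves along $\Gamma$, and how that direction depends on $m_1$ and $m_2$.

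### 3.2 Motivation and Key Observations

**The Residual Chain.** Near $\Gamma$, the rescaled residual $e=(\psi(\theta)-\psi^*)/(\eta\rho)$ changes much faster than $K$. With $K$ frozen and $\eta,\rho\to0$, it follows

$$
e'=e-KG'Kv,\qquad v=\frac{Ge}{\|K^{1/2}Ge\|}. \tag{3}
$$

Here $G$ and $G'$ are the sample covariance matrices of the two batches. The perturbation direction is $J^\top v$, so the slow motion is determined by the stationary covariance of $v$.

**The Norm $R_p$.** The minimum in (1) is attained at the unique $z>\lambda_1^2$ satisfying

$$
\sum_{j=1}^r\frac{\lambda_j^2}{z-\lambda_j^2}=p. \tag{4}
$$

From now on, $z$ denotes this root. The following proposition shows that $R_p$ is a Chernoff bound on the $p$-th moment of the gradient sensitivity.

**Proposition 1.** *For every $p>0$, formula (1), with $\lambda_1=\|H\|_{\rm op}$ and $R_p(0)=0$, defines a norm on symmetric matrices. It satisfies $(\mathbb E\|Hg\|^p)^{1/p}\le R_p(H)$ and*

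$$
\max\big\{\|H\|_F,\ \exp(-\tfrac12)\sqrt p\,\lambda_1\big\}\le R_p(H)\le\sqrt{\|H\|_F^2+p\lambda_1^2}.
$$

## 4 The Regularizer of Two-Batch SAM

### 4.1 Analysis Challenge

If the denominator in (3) were constant, the second moments of the chain would obey a linear equation. However, the denominator depends on the state. When it falls below $\lambda_1^2/2$, the top direction becomes unstable and injects noise into all the others. The main difficulty is to show that such bursts do not change the stationary averages.

### 4.2 Analysis Intuition

The following calculation is heuristic. Normalize $\operatorname{tr}K=1$, treat the denominator as a constant $N$, and put $Q=\mathbb E\|Kv\|^2$.

Noise from the update batch gives a typical coordinate of $e$ the variance $NQ/(2m_2)$, so $\|e\|^2\approx rNQ/(2m_2)$. Noise from the perturbation batch dominates the denominator, so $N^2\approx\|e\|^2/m_1$. Together these give $Q\approx2pN$. The product $m_1m_2$ appears because the two noise sources act in series.

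Coordinate $j$ is approximately an autoregression with multiplier $1-\lambda_j^2/N$. This gives $\mathbb Ev_j^2\approx2N/(2N-\lambda_j^2)$. Substituting into $Q\approx2pN$ yields (4) with $z=2N$.

### 4.3 Methodology Overview

The proof replaces the constant-denominator heuristic by two opposing inequalities.

1. The squared denominator is close to a mixture of exponential moving averages of the injected noise. A convexity inequality shows that the denominator is, up to small errors, nonnegatively correlated with $\|Kv\|^2$.
2. The denominator varies slowly. Jensen's inequality then bounds each $\mathbb Ev_j^2$ from below by the value it would take if the denominator were fixed at its mean.

The stationary balance equations turn the first inequality into an upper bound on a weighted sum of the $\mathbb Ev_j^2$. That bound matches the sum of the lower bounds, so the lower bounds are tight on average.

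### 4.4 Theoretical Analyses

For a tangent vector $\nu$ of $\Gamma$, write $\partial_\nu$ for the directional derivative. Coordinates always refer to an eigenbasis of $K$.

**Theorem 1 (Informal).** *Under Assumption 1, chain (3) has a unique stationary law. Fix the model and the batch sizes, start within $O(\eta\rho)$ of $\Gamma$, and let $\eta\le\rho\to0$. In the time $t=\eta\rho^2k$, the iterates follow $\dot\theta=-D(\theta)$ on compact parts of $\Gamma$, where*

$$
\langle D,\nu\rangle=\frac12\sum_j\lambda_j\,\mathbb E[v_j^2]\,(\partial_\nu K)_{jj} \tag{5}
$$

*and the expectation is stationary.*

Appendix A.1 gives the formal statement. Our main theorem evaluates $D$ in the following regime.

**Assumption 2 (High-dimensional regime).** For a fixed $c\in(0,1/2)$:

- (a) $m_1\ge r^c$ and $r^c\le m_2\le r^{1-c}$;
- (b) $m_1\le r^{-c}\,(\operatorname{tr}H)^2/(\|H\|_F^2+p\lambda_1^2)$;
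- (c) $\lambda_1/\lambda_r\le r^{1/c}$;
- (d) $\lambda_2^2\le(1-c)z$.

Condition (b) keeps the perturbation batch below an effective dimension, which is at most $r$. Condition (d) holds if $\lambda_2\le(1-c)\lambda_1$. It also holds, without any eigenvalue gap, if $p\lambda_1^2\le(1-c)\|H\|_F^2$.

**Theorem 2.** *Under Assumption 1, at every point of $\Gamma$ where Assumption 2 holds, and for every tangent vector $\nu$,*

$$
\langle D,\nu\rangle=\frac{pz}{2\operatorname{tr}H}\Big(\partial_\nu\log R_p(H)+\mathrm{err}\Big),\qquad
|\mathrm{err}|\le o(1)\,\big\|K^{-1/2}(\partial_\nu K)K^{-1/2}\big\|_{\rm op}.
$$

*The term $o(1)$ depends only on $c$ and $r$, and tends to zero as $r\to\infty$.*

The operator norm in the error measures the relative change of the Hessian. The main term is bounded by the same norm, with equality when $\partial_\nu K$ is a multiple of $K$.

## 5 Evaluation

We evaluate the formula analytically, first across batch sizes and then on a family of models.

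### 5.1 Impact of the Batch Sizes

Differentiating (1) gives

$$
\partial_\nu\log R_p=\sum_jq_j\frac{(\partial_\nu K)_{jj}}{\lambda_j},\qquad q_j=\frac{\lambda_j^2}{p(z-\lambda_j^2)},\qquad\sum_jq_j=1. \tag{6}
$$

Thus $q_j$ is the share of the regularization spent on $\log\lambda_j$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $r\to\infty$.*

1. *If $p\lambda_1^2=o(\|H\|_F^2)$, then Theorem 2 holds with $\|H\|_F$ in place of $R_p(H)$.*
2. *If $\lambda_2\le(1-c)\lambda_1$ and $p\to\infty$, then*
$$
q_1=\Big(1-\frac{p_c}{p}\Big)_++o(1),\qquad p_c=\sum_{j\ge2}\frac{\lambda_j^2}{\lambda_1^2-\lambda_j^2}.
$$
*If moreover $\|H\|_F^2=o(p\lambda_1^2)$, then Theorem 2 holds with $\lambda_1$ in place of $R_p(H)$.*

**Observations.** In the setting of part 2, the top eigenvalue receives a vanishing share until $m_1m_2$ reaches $rp_c$. Enlarging $m_1$ while shrinking $m_2$ by the same factor brings the algorithm no closer to this threshold.

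### 5.2 Comparison with Noise Tolerance

**Setup.** Let $\theta=(\tau,w)\in\mathbb R\times\mathbb R^r$, let $\psi^*=0$, and let

$$
\psi(\tau,w)=\big(\exp(\tau)w_1,\ \exp(-\tau)w_2,\ \dots,\ \exp(-\tau)w_r\big).
$$

Here $\Gamma=\{w=0\}$, and $\tau$ trades the curvature of one direction against that of all the others. The minimum of $\operatorname{tr}H$ on $\Gamma$ is $2\sqrt{r-1}$.

**Corollary 2.** *Let $r^c\le m_1,m_2\le r^{1-c}$, and define $\tau_*$ by $\exp(8\tau_*)=(p+2r-2)/(p+2)$. For large $r$, every solution of $\dot\theta=-D(\theta)$ that starts with $|\tau-\tau_*|\le1$ eventually stays within $o(1)$ of $\tau_*$. There,*

$$
\lambda_1=(1+o(1))\Big(\frac{2r}{p+2}\Big)^{1/4},\qquad
\frac{\operatorname{tr}H}{\min_\Gamma\operatorname{tr}H}=\Big(\frac12+o(1)\Big)\Big(r+\frac{m_1m_2}2\Big)^{1/4}.
$$

**Observations.** In these models, a larger perturbation batch does improve worst-case sharpness, as the design of DPAdapter anticipates. It worsens noise tolerance by the same factor.

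## 6 Discussion

Our theorems concern Gaussian inputs, noiseless labels and fresh batches, without momentum. The limit $\eta\le\rho\to0$ is taken before $r\to\infty$. The results do not cover the ResNet experiments in [16] and do not contradict them. They show that the proposed explanation for those experiments is not valid in general. We make no claim about end-to-end private accuracy.

Theorem 2 is a pointwise statement about the drift. Deducing the endpoint of the flow requires some knowledge of the geometry of $\Gamma$, as in Corollary 2.

Batches comparable to $r$ remain open. The constant-denominator heuristic predicts the same norm with $p=m_1m_2/(m_1+m_2+r)$, so that even an exact perturbation gradient would give only $p=m_2$. We have not proved this.

## 7 Related Work

**Implicit Bias of SAM.** Bartlett, Long and Bousquet [4] described the oscillation of full-batch SAM and its drift toward smaller $\lambda_1$. Wen, Ma and Li [17] derived limiting flows for the full batch and for batch size one. These are the closest earlier results. The study of slow motion along a manifold of minimizers also underlies [12], and Theorem 1 applies the averaging method of Kurtz [11]. Linear stability analyses relate the hyperparameters of SAM to the attainable $\lambda_1$ [2, 8, 13].

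**The Perturbation Batch.** Its influence was observed in [10] and studied in [3], whose convergence proof is adapted in [16]. Stochastic differential equation models give the regularizer to first order in $\rho$ [7, 14]. In particular, Luo et al. [14] show that the first-order variance penalty disappears when the perturbation uses the full gradient. Our drift is of second order in $\rho$. To our knowledge, neither the norm $R_p$ nor the product law has previously been derived for SAM.

**Analytical Tools.** Equation (4) resembles the mean-square stability condition of the LMS algorithm [9]. The threshold in Corollary 1 resembles condensation in the spherical model [5]. Lemma A.3 is a discrete form of a classical positivity property of completely monotone kernels [6], related to the multipliers of Zames and Falb [18].

## 8 Conclusion

For noiseless Gaussian regression, in the small-step limit and the high-dimensional regime of Assumption 2, two-batch SAM has an explicit implicit regularizer. It is a norm of the Hessian that depends on the batch sizes only through their product and passes from the Frobenius norm to the operator norm. Descending this norm can conflict with tolerance to Gaussian parameter noise, so the two goals should be kept distinct when designing pre-training for private learning.

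## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

[2] A. Agarwala and Y. Dauphin. SAM operates far from home: eigenvalue regularization as a dynamical phenomenon. *ICML*, 2023.

[3] M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

[4] P. L. Bartlett, P. M. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.

[5] T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Physical Review* 86, 1952.

[6] P. Clément and J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.* 12, 1981.

[7] E. Monzio Compagnoni, L. Biggio, A. Orvieto, F. N. Proske, H. Kersting, and A. Lucchi. An SDE for modeling SAM: theory and insights. *ICML*, 2023.

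[8] J. Deng and J. Pang. On the implicit flatness bias of sharpness-aware minimization: a linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197, 2026.

[9] A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 33, 1985.

[10] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

[11] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.

[12] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[13] P. M. Long and P. L. Bartlett. Sharpness-aware minimization and the edge of stability. *JMLR*, 2024.

[14] H. Luo, M. Harandi, D. Phung, and T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*, 2025.

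[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. 2nd ed., Cambridge University Press, 2009.

[16] Z. Wang, R. Zhu, D. Zhou, Z. Zhang, J. Mitchell, H. Tang, and X. Wang. DPAdapter: improving differentially private deep learning through noise tolerance pre-training. arXiv:2403.02571, 2024.

[17] K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

[18] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

# Appendix

## A Theoretical Results

Put $\alpha=1/m_1$, $\beta=1/m_2$, $b_j=\lambda_j^2$, $a=Ge$ and $y=Kv$. By rotational invariance, we may write

$$
a=se+\sqrt{\alpha s}\,\|e\|P_e^\perp g,\qquad G'y=s'y+\sqrt{\beta s'}\,\|y\|P_y^\perp g'. \tag{7}
$$

Here $s\sim\chi^2_{m_1}/m_1$, $s'\sim\chi^2_{m_2}/m_2$ and $g,g'\sim\mathcal N(0,I_r)$ are independent of each other and of $e$. The matrix $P_e^\perp$ projects orthogonally to $e$. Since $v^\top Kv=1$, we always have $\lambda_r\le\|y\|^2\le\lambda_1$.

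### A.1 Proof of Theorem 1

**Theorem 3 (Formal version of Theorem 1).** *Under Assumption 1, chain (3) has a unique stationary law on $\mathbb R^r\setminus\{0\}$, and (5) defines a continuous vector field on $\Gamma$.*

*Fix $m_1,m_2$, a time horizon, a compact set $\mathcal K\subset\Gamma$, and a point $\theta^\circ$ in its relative interior. Let $\eta\le\rho\to0$ and $\|\theta_0-\theta^\circ\|=O(\eta\rho)$. Let $\pi_k$ be the point of $\Gamma$ nearest to $\theta_k$, and stop when $\pi_k$ leaves $\mathcal K$. Then $\max_k\|\theta_k-\pi_k\|\to0$ in probability. The paths $t\mapsto\pi_{\lfloor t/(\eta\rho^2)\rfloor}$ are tight, and every limit solves $\dot\theta=-D(\theta)$ until it reaches the boundary of $\mathcal K$.*

*Proof.* Constants in this proof may depend on the model, the batch sizes and $\mathcal K$.

**The frozen chain.** The increment of $K^{-1}e$ is $-G'y$, whose moments are bounded uniformly in $e$. Moreover,

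$$
\mathbb E[\langle K^{-1}e,G'y\rangle\mid e]=\mathbb E[\langle e,v\rangle\mid e]\ge c_0\|e\|
$$

for some $c_0>0$, because $e^\top Ge>0$ almost surely and the left side is continuous and homogeneous in $e$. Hence

$$
\mathbb E\big[\|K^{-1}e'\|^6-\|K^{-1}e\|^6\mid e\big]\le-c_1\|e\|^5+C. \tag{8}
$$

The transition kernel is weakly continuous in $(K,e)$ for $e\ne0$. By (7), $\sup_e\Pr(\|e'\|\le\delta\mid e)\to0$ as $\delta\to0$. The time-averaged laws are therefore tight on $\mathbb R^r\setminus\{0\}$, and their limits are stationary.

By (7), $a$ has positive density on the half-space $\langle\cdot,e\rangle>0$, and $G'y$ has positive density on the half-space $\langle\cdot,y\rangle>0$. Thus $e'$ has positive density outside a single ray, and the stationary law is unique. Uniqueness and tightness make it continuous in $K$. It is also invariant under sign changes of the eigen-coordinates, so $\mathbb E\,vv^\top$ is diagonal.

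**Expansion.** There are $n=O(\eta^{-3})$ steps. We additionally stop if $\|e_k\|>\delta_0/\eta$, for a small constant $\delta_0$, or if $\|G'\|>\eta^{-1/4}$. The latter event has superpolynomially small probability and a negligible effect on the conditional moments below.

Before stopping, $\|\theta_k-\pi_k\|=O(\eta\rho\|e_k\|)$. Evaluate $J$ and $K$ at $\pi_k$, and put $\Delta_k=\rho+\eta\|e_k\|$. The perturbed point is $\pi_k+\rho(J^\top v+O(\Delta_k))$, and its residual is $\rho(Kv+O(\Delta_k))$. Taylor expansion gives

$$
e_{k+1}=e_k-KG'Kv+O(\Delta_k)(1+\|G'\|)^2. \tag{9}
$$

Let $\Pi$ be the tangent projection at $\pi_k$, so that $\Pi J^\top=0$. The nearest-point map sends $\pi_k+x$ to $\pi_k+\Pi x+O(\|x\|\|\Pi x\|)$. Expanding the Jacobian at the perturbed point therefore gives

$$
\pi_{k+1}-\pi_k=-\eta\rho^2\big(\hat D_k+O(\Delta_k)(1+\|G'\|)^2\big), \tag{10}
$$

where $\hat D_k$ is the tangent vector with $\langle\hat D_k,\nu\rangle=\langle(\partial_\nu J)J^\top v,G'Kv\rangle$.

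**Averaging.** For small $\delta_0$, equations (9) and (10) preserve (8), with different constants. Summing it gives $\sum_k\mathbb E\|e_k\|^5=O(n)$ over the steps before stopping. A single step changes $e_k$ by $O(\eta^{-1/2})$. So the probability of reaching $\|e_k\|>\delta_0/\eta$ is $O(n\eta^5)=o(1)$, which proves the distance claim.

The accumulated errors in (10) tend to zero. Its martingale part has total variance $O(\eta\rho^2)$, and its conditional drift per unit time is bounded. Hence the paths are tight. The occupation measures of $(t,e_k)$ are also tight, and their limits put no mass at $e=0$, by (7) and (9).

Write a joint limit as $(\theta(t),\,dt\,\Lambda_t(de))$. For bounded Lipschitz $f$, the sum $\eta\rho^2\sum_k(f(e_{k+1})-f(e_k))$ over any interval telescopes and tends to zero. Its martingale part also tends to zero. By (9), $\Lambda_t$ is therefore stationary for (3) at $\theta(t)$, for almost every $t$.

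Finally, $\mathbb EG'=I$, the matrix $\mathbb E\,vv^\top$ is diagonal, and $((\partial_\nu J)J^\top)_{jj}=\frac12(\partial_\nu K)_{jj}$. Averaging (10) gives (5). ∎

### A.2 Proof of Theorem 2

**Theorem 4 (Coordinate form of Theorem 2).** *Under Assumption 2, the stationary law of (3) satisfies*

$$
\sum_jb_j\Big|\operatorname{tr}(K)\,\mathbb Ev_j^2-\frac z{z-b_j}\Big|=o(pz).
$$

Theorem 2 follows from this, (5) and (6), because $|(\partial_\nu K)_{jj}|/\lambda_j\le\|K^{-1/2}(\partial_\nu K)K^{-1/2}\|_{\rm op}$.

**Notation.** It suffices to prove Theorem 4 along an arbitrary sequence of instances with $r\to\infty$. By homogeneity, we take $\operatorname{tr}K=1$. Equation (4) gives

$$
\max\{b_1,\operatorname{tr}K^2/p\}\le z\le b_1+\operatorname{tr}K^2/p.
$$

Together with Assumption 2 and $\operatorname{tr}K^2\ge1/r$, this implies

$$
\alpha,\ \ \beta,\ \ \alpha p=\frac{m_2}r,\ \ \beta p=\frac{m_1}r,\ \ \lambda_1,\ \ p\lambda_1,\ \ m_1pz\ \ \le\ r^{-c}. \tag{11}
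$$

For example, $p^2\lambda_1^2\le r^{-c}m_1p\lambda_1^2\le r^{-2c}$.

Put $\varepsilon=r^{-c/3}$. We write "w.o.p." for an event of probability $1-r^{-\omega(1)}$. Constants $C$ may depend on $c$ and may change between occurrences. Define the following functions of the state:

$$
T=\|e\|^2,\quad N^2=e^\top Ke+\alpha T,\quad\chi=\frac{\alpha T}{N^2},\quad V_j=\chi+\frac{e_j^2}{N^2},\quad Q=\sum_jb_jV_j.
$$

Note that $\sum_j\lambda_jV_j=1$. The random counterparts of $N$ and $Q$ are $\hat N=\|K^{1/2}a\|$ and $\hat Q=\|y\|^2$. Expectations are stationary, and we put $\bar N=\mathbb EN$ and $W_j=\mathbb EV_j$.

**Lemma A.1 (One step).** *Uniformly in $e$, we have $|\hat N/N-1|\le\varepsilon$ w.o.p., and*

$$
\mathbb E[v_j^2\mid e]=(1+O(\varepsilon))V_j,\qquad
\mathbb E[e_jv_j\mid e]=\frac{e_j^2}N+O(\varepsilon)NV_j,
$$

$$
\mathbb E[\langle e,v\rangle\mid e]=(1+O(\varepsilon))\frac TN.
$$

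*Every fixed stationary moment of $\|e\|$ is at most $r^{O(1)}$.*

*Proof.* The variable $\|K^{1/2}(e+\sqrt\alpha\|e\|g)\|$ has second moment $N^2$ and is $\sqrt{\lambda_1}N$-Lipschitz in $g$. W.o.p., restoring $s$ and $P_e^\perp$ as in (7) changes it by $O((\sqrt\alpha+\sqrt{\lambda_1})N\log r)$. Gaussian concentration and (11) give the first claim.

We always have $\hat N\ge s\sqrt{\lambda_r}\|e\|$ and $N\le\|e\|$, so $N/\hat N\le r^C/s$. Hence every fixed $L^k$ norm of $N/\hat N-1$ is $O(\varepsilon)$. Conditionally on $e$,

$$
\mathbb Ea_j=e_j,\qquad\mathbb Ea_j^2=(1+\alpha)e_j^2+\alpha T,\qquad\mathbb Ea_j^4\le C(\mathbb Ea_j^2)^2,\qquad\langle e,a\rangle=sT.
$$

The three estimates now follow from Cauchy–Schwarz.

For the moments, put $x=K^{-1}e$. Its increments have $L^k$ norms $O(\sqrt r)$, and

$$
\mathbb E[\langle x,x'-x\rangle\mid e]\le-T/(2N)\le-\lambda_r\|x\|/2.
$$

So the drift of $\|x\|^{2k}$ is at most $-\frac{\lambda_r}2\|x\|^{2k-1}+r^{O(1)}$. We apply the standard drift criterion [15]: if a nonnegative function has drift at most $C_0-f$, with $f\ge0$, then the stationary mean of $f$ is at most $C_0$. ∎

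**Lemma A.2 (Balance).** *Uniformly in $j$,*

$$
\mathbb EQ=(1+O(\varepsilon))\,2p\bar N,\qquad2\,\mathbb E[NV_j]=(1+O(\varepsilon))(b_jW_j+2\bar N).
$$

*Proof.* Stationarity of $e_j^2/b_j$ gives the exact identity

$$
2\,\mathbb E[e_jv_j]=(1+\beta)b_j\mathbb Ev_j^2+\beta\,\mathbb E\hat Q. \tag{12}
$$

Sum it over $j$. Lemma A.1, (11) and $\alpha\beta r=1/p$ give

$$
2\alpha\,\mathbb E[T/N]=(1+O(\varepsilon))\,\mathbb EQ/p. \tag{13}
$$

Summing (12) with weights $\lambda_j$ instead gives

$$
2\,\mathbb E[e^\top Ke/N]\le O(\varepsilon)\bar N+O(\lambda_1+\beta)\,\mathbb EQ=O(\varepsilon)(\bar N+\mathbb EQ/p).
$$

The left sides of the last two displays add up to $2\bar N$, which proves the first claim. Adding (13) to (12), and using $\beta\,\mathbb E\hat Q=O(\varepsilon)\bar N$, proves the second. ∎

Since $Q\ge\lambda_r$, we also obtain $\bar N\ge r^{-C}$.

**Lemma A.3 (Moving averages).** *Let finitely many weights $w_I>0$ sum to one. Let $\mu_I>0$, $h_t>0$ and $S_t\in\mathbb R$. Define*

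$$
X_I(0)=0,\qquad X_I(t+1)=X_I(t)+\mu_Ih_t\big(S_t-X_I(t+1)\big),\qquad\bar X=\sum_Iw_IX_I.
$$

*For every continuous nondecreasing $f$ with $f(0)=0$,*

$$
\sum_{t<n}h_t\,f(\bar X(t+1))\,\big(S_t-\bar X(t+1)\big)\ge0.
$$

*Proof.* Use the inner product $\langle x,x'\rangle=\sum_Iw_Ix_Ix'_I/\mu_I$. The matrix $M=\operatorname{diag}(\mu_I)$ is positive and self-adjoint for it. With $\mu=M\mathbf1$, we have $\bar X=\langle\mu,X\rangle$ and $\langle\mu,\mathbf1\rangle=1$.

Let $\phi_0=\mu/\|\mu\|$. Let $\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis of the compression of $M$ to $\mu^\perp$, with eigenvalues $\sigma_k>0$. Put $\omega_k=\langle\mathbf1,\phi_k\rangle$, so that $\omega_0=1/\|\mu\|$. In this basis, $M\mathbf1=\mu$ reads

$$
M_{0k}\omega_0=-\sigma_k\omega_k\quad(k\ge1),\qquad M_{00}\omega_0^2=1+\sum_{k\ge1}\sigma_k\omega_k^2.
$$

Indices with $\omega_k=0$ decouple, and we omit them. Put $Y_k=\langle X,\phi_k\rangle/\omega_k$, so that $Y_0=\bar X$. Along the vector field $\dot X=M(S\mathbf1-X)$,

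$$
\omega_k^2\dot Y_k=\sigma_k\omega_k^2(Y_0-Y_k)\quad(k\ge1),\qquad
\omega_0^2\dot Y_0=S-Y_0-\sum_{k\ge1}\sigma_k\omega_k^2(Y_0-Y_k).
$$

The function $\Psi(X)=\sum_{k\ge0}\omega_k^2\int_0^{Y_k}f$ is convex and nonnegative, and it vanishes at $0$. Its derivative along this field is

$$
f(Y_0)(S-Y_0)-\sum_{k\ge1}\sigma_k\omega_k^2\big(f(Y_0)-f(Y_k)\big)(Y_0-Y_k)\le f(\bar X)(S-\bar X).
$$

By convexity, $\Psi(X(t+1))-\Psi(X(t))$ is at most $h_t$ times this derivative, evaluated at $X(t+1)$ with $S=S_t$. Sum over $t$. ∎

**Lemma A.4 (Correlation).** *W.o.p., $N\ge r^{-C}$. Moreover,*

$$
\mathbb E[NQ]\ge\big((1-o(1))\bar N-o(z)\big)\,\mathbb EQ.
$$

*Proof.* Put $\delta=r^{-c/100}$. Partition the coordinates into $O(\delta^{-1}\log r)$ bins, within each of which $b_j$ varies by a factor of at most $1+\delta$. Keep only the bins $I$ of size $r_I\ge\delta^3r$. Their total size is $r_*\ge(1-\delta)r$.

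Put $w_I=r_I/r_*$, $\mu_I=\max_{j\in I}b_j$ and $T_I=\|e_I\|^2$. Since $\operatorname{tr}K=1$, we have $\mu_I\le2\delta^{-6}r^{-2}$.

**Step 1: One bin.** By (7), $e_I'=u-\xi$, where

$$
u=(e-s'K^2v)_I,\qquad\xi=\sqrt{\beta s'\hat Q}\,(KP_y^\perp g')_I.
$$

Given $(e,G,s')$, the vector $\xi$ is centered Gaussian. Put $\iota=\beta s'\hat Q\mu_Ir_I$. W.o.p.,

$$
\|\xi\|^2\ge(1-2\delta)\iota,\qquad\|u\|^2\ge T_I-\frac{2\mu_I}N(T_I+C\varepsilon T). \tag{14}
$$

The first bound is chi-square concentration. The second follows from Lemma A.1 and

$$
\sum_{j\in I}b_je_ja_j\le s\mu_IT_I+\sqrt{\alpha s}\,\mu_IT\log r.
$$

W.o.p., $\|a\|^2\le2\alpha rT\le2rN^2$. Cauchy–Schwarz then gives $\hat Q\ge\hat N^2/\|a\|^2\ge1/(3r)$. Shifting a centered Gaussian cannot increase its probability of lying in a centered ball (Anderson's inequality). So the first bound in (14) also holds w.o.p. for $\|u-\xi\|^2$. Consequently,

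$$
N'^2\ge\alpha T_I'\ge\alpha\beta\mu_I\delta^3/4\ge r^{2c}\delta^9\mu_I^2/8.
$$

By stationarity, w.o.p.,

$$
\mu_I/N\le\delta\quad\text{for every retained bin}. \tag{15}
$$

This proves the first claim.

**Step 2: Absorbing the fluctuations.** Run the stationary chain for $n=r^{C_1}$ steps, where the constant $C_1$ is chosen in Step 4. All the preceding events hold simultaneously w.o.p. For each step and bin, put

$$
U=\|u\|^2+(1-3\delta)\iota,\qquad\ell=\iota/U\le2,\qquad\Xi=-2\langle u,\xi\rangle/U.
$$

By (14), $T_I'\ge U(1+\Xi+\delta\ell)$. Given the past and the current $(G,s')$, the variable $\Xi$ is centered Gaussian with variance at most $4\ell/r_I$. Hence w.o.p. $(\Xi+\delta\ell)^2\le\delta\ell/2$, and so

$$
-\log(1+\Xi+\delta\ell)\le-\Xi-\delta\ell/2.
$$

The exponential of $\frac{\delta r_I}4\sum_t(-\Xi_t-\delta\ell_t/2)$ is a supermartingale. On any given time interval, the sum therefore exceeds $\delta$ with probability at most $\exp(-\delta^2r_I/4)$. A union bound shows that w.o.p. the process

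$$
A_0=0,\qquad A_{t+1}=\big(A_t-\log(1+\Xi_t+\delta\ell_t)\big)_+
$$

stays in $[0,\delta]$ for all bins and all $t\le n$.

Let $\mathcal G$ be the intersection of all these events. Put $B_I(t)=\exp(A_t)T_I(t)/r_I$. On $\mathcal G$, we have $B_I(t+1)\ge\exp(A_t)U_t/r_I$. Since $\varepsilon\delta^{-3}=o(\delta)$, (14) yields

$$
B_I(t+1)\ge\Big(1-\frac{2\mu_I}{N_t}\Big)B_I(t)+\mu_I\Big((1-4\delta)\beta\hat Q_t-\frac{2\delta T_t}{rN_t}\Big). \tag{16}
$$

**Step 3: Comparison.** Define the averages of Lemma A.3 by

$$
h_t=\frac{2(1+4\delta)}{N_t},\qquad h_tS_t=(1-4\delta)\beta\hat Q_t-\frac{4\delta T_t}{rN_t}.
$$

By (15), $\frac12\le(1+\mu_Ih_t)^{-1}\le1-2\mu_I/N_t$. Induction with (16) gives $X_I(t)\le B_I(t)$ on $\mathcal G$. It follows that $X_I(t+1)\le B_I(t)+\mu_I\beta\hat Q_t$.

Take $f(x)=(\alpha r_*\exp(-\delta)x_+)^{1/2}$ and put $Z_t=f(\bar X(t+1))$. Then

$$
Z_t^2\le N_t^2+\alpha\beta\hat Q_t\sum_Ir_I\mu_I.
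$$

The last term is at most $2\lambda_1\operatorname{tr}K^2/(pr)\le2z\lambda_1/r$. This is at most $2r^{-c}z^2$, because $\lambda_1\le\sqrt z$, $1/r\le\sqrt{pz/r}$ and $p/r\le r^{-2c}$. By (15), the same term is also at most $\delta N_t\hat Q_t/p$. Writing $\tilde Z=\min(Z,N)$, we obtain

$$
Z_t\le N_t+o(z),\qquad Z_t^2/N_t\le\tilde Z_t^2/N_t+\delta\hat Q_t/p. \tag{17}
$$

**Step 4: Averaging.** Write $\tilde{\mathbb E}[\cdot]=\mathbb E[\mathbf1_{\mathcal G}\,n^{-1}\sum_{t<n}\cdot\,]$. Lemma A.3 and $h_tS_t\le\beta\hat Q_t$ give

$$
\tilde{\mathbb E}[Z\hat Q]\ge2p\,\tilde{\mathbb E}[Z^3/N]. \tag{18}
$$

Summing the recursion for the $X_I$ gives

$$
\sum_{t<n}h_t\bar X(t+1)=\sum_{t<n}h_tS_t-\sum_Iw_IX_I(n)/\mu_I.
$$

On $\mathcal G$, the last sum is at most $r^CT_n$. Multiplying by $\alpha r/(2n)$ and taking expectations on $\mathcal G$ gives

$$
(1+O(\delta))\,\tilde{\mathbb E}[Z^2/N]\ge(1-4\delta)\frac{\mathbb E\hat Q}{2p}-2\delta\bar N-\frac{r^C\,\mathbb ET}n-r^{-\omega(1)}.
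$$

For $C_1$ large enough, Lemmas A.1 and A.2 make the right side at least $(1-O(\delta))\bar N$. By (17), $\tilde{\mathbb E}[\tilde Z^2/N]\ge(1-O(\delta))\bar N$ as well.

Since $Z^3/N\ge(\tilde Z^2/N)^2$, Cauchy–Schwarz and (18) give $\tilde{\mathbb E}[Z\hat Q]\ge(1-O(\delta))\,2p\bar N^2$. By (17) and Lemma A.1, the left side is at most $(1+o(1))\mathbb E[NQ]+o(z)\mathbb EQ$. Lemma A.2 completes the proof. ∎

**Lemma A.5 (Slow variation).** *We have $\bar N\le(1+o(1))z$ and*

$$
\sum_jb_j\big[(2\bar N-b_j)W_j-2\bar N\big]\le o(pz^2), \tag{19}
$$

$$
\mathbb E(1-\chi)^2=O(r^{-c}),\qquad\mathbb E(N'-N)^2=O(r^{-c})z^2. \tag{20}
$$

*Suppose $b_j/z$ is bounded away from zero, and put $\zeta=e_j/b_j$. Outside an event of probability $O(\varepsilon)$,*

$$
\zeta'=(1-b_j/N)\zeta-g_j+O(\varepsilon\log r)\big(1+b_j|\zeta|/N\big). \tag{21}
$$

*Proof.* By Lemma A.2,

$$
2\,\mathbb E[NQ]=(1+o(1))\Big(\sum_jb_j^2W_j+2\bar N\operatorname{tr}K^2\Big)\le(2+o(1))\,z\,\mathbb EQ.
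$$

Lemma A.4 now gives $\bar N\le(1+o(1))z$, so $\mathbb EQ=O(pz)$. Combining the equality above with Lemma A.4 and $\mathbb EQ=\sum_jb_jW_j$ gives (19).

Next,

$$
Q\ge\frac{e^\top K^2e}{N^2}\ge\frac{(e^\top Ke)^2}{TN^2}\ge\alpha(1-\chi)^2,
$$

so $\mathbb E(1-\chi)^2=O(m_1pz)$. Since $N$ is a norm of $e$,

$$
\mathbb E(N'-N)^2\le(\lambda_1+\alpha)\,\mathbb E\|KG'y\|^2\le(\lambda_1+\alpha)(2b_1+\beta\operatorname{tr}K^2)\,\mathbb E\hat Q=O(p\lambda_1+\alpha p)z^2.
$$

Now (20) follows from (11).

Finally, (7) gives

$$
\zeta'=\zeta-\frac{s'}{\hat N}\Big(\big(s-\sqrt{\alpha s}\,\langle g,e/\|e\|\rangle\big)b_j\zeta+\sqrt{s\chi}\,Ng_j\Big)-\sqrt{\beta s'\hat Q/b_j}\,(P_y^\perp g')_j.
$$

By Markov's inequality, $1-\chi\le\varepsilon$ and $\beta\hat Q/b_j\le\varepsilon^2$ outside an event of probability $O(\varepsilon)$. Lemma A.1 and Gaussian tail bounds then give (21). ∎

**Lemma A.6 (The unstable region is rare).** *If $b_1/z$ is bounded away from zero, then $\Pr(2N\le(1-2\gamma)b_1)\to0$ for every fixed $\gamma\in(0,1/2)$. In all cases, $2\bar N\ge b_1-o(z)$.*

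*Proof.* Let $\varphi(x)=\log(M^2+x^2)$. We claim that, for a large enough constant $M\ge1$, there is $c_\gamma>0$ with

$$
\mathbb E\varphi(kx-g_1)\ge\varphi(x)+c_\gamma\qquad\text{for all }x\in\mathbb R\text{ and }|k|\ge1+\gamma. \tag{22}
$$

Since $|\varphi^{(4)}|\le12/M^4$, the left side is at least $\varphi(kx)+\frac12\varphi''(kx)-2/M^4$. There are two cases.

- If $|kx|\le M/2$, then $\varphi(kx)\ge\varphi(x)$ and $\frac12\varphi''(kx)\ge0.48/M^2$.
- Otherwise, $\varphi(kx)-\varphi(x)$ is at least a positive constant depending only on $\gamma$, while $\frac12\varphi''\ge-1/M^2$.

This proves (22).

Let $\kappa(N)\in[0,1]$ be a fixed Lipschitz function of $N/b_1$ that equals $1$ for $2N\le(1-2\gamma)b_1$ and $0$ for $2N\ge(1-\gamma)b_1$. Take $j=1$ in (21). By Lemma A.1, $\|\varphi(\zeta)\|_{L^2}=O(\log r)$. Stationarity and (20) give

$$
\mathbb E\big[\kappa(N)(\varphi(\zeta')-\varphi(\zeta))\big]=\mathbb E\big[(\kappa(N)-\kappa(N'))\varphi(\zeta')\big]=o(1). \tag{23}
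$$

On the support of $\kappa$, the multiplier $k=1-b_1/N$ satisfies $|k|\ge1+\gamma$ and $b_1/N\le2|k|$. When $|g_1|\le\log r$, the error in (21) is therefore $o(1)(1+|k\zeta-g_1|)$. Hence $\varphi(\zeta')\ge\varphi(k\zeta-g_1)-o(1)$ there, outside an event of probability $O(\varepsilon)$.

The event $\{N\ge r^{-C}\}$ depends only on $e$ and holds w.o.p. Restricted to it, $\varphi(k\zeta-g_1)$ has $L^2$ norm $O(\log r)$. Since $\varphi\ge0$, Cauchy–Schwarz shows that the exceptional events cost only $o(1)$. By (22), the left side of (23) is thus at least $c_\gamma\mathbb E\kappa(N)-o(1)$. So $\mathbb E\kappa(N)\to0$, which is the first claim.

The second claim follows along subsequences on which $b_1/z$ stays away from zero. It is trivial along those on which $b_1/z\to0$. ∎

**Lemma A.7 (Lower bound on each coordinate).** *Fix $\gamma\in(0,1)$ and put $z_\gamma=2\bar N+\gamma z$. Uniformly in $j$,*

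$$
W_j\ge(1-o(1))\frac{z_\gamma}{z_\gamma-b_j}.
$$

*Proof.* By Lemmas A.5 and A.6, the ratio on the right is positive and bounded. Suppose the inequality fails by a constant factor along a subsequence, for indices $j=j(r)$. Then $W_j$ is bounded. Pass to a further subsequence on which $b_j/z\to b$ and $\bar N/z$ converges.

If $b=0$, the ratio tends to $1$. This contradicts $W_j\ge\mathbb E\chi\to1$.

Suppose $b>0$. The variables $N/z$ are tight, and by Lemma A.6 they are bounded away from zero in probability. Since $|\zeta|\le N\sqrt{V_j}/b_j$, the variables $\zeta$ are tight too. Take a joint weak limit of $(N/z,\zeta,N'/z,\zeta',g_j)$.

By (20) and (21), the limit has the form $(\mathsf N,\zeta,\mathsf N,\zeta',g)$, where

$$
\zeta'=(1-b/\mathsf N)\zeta-g.
$$

Here $g$ is standard Gaussian and independent of $(\mathsf N,\zeta)$. The pairs $(\mathsf N,\zeta)$ and $(\mathsf N,\zeta')$ have the same law.

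Given $\mathsf N$, the law of $\zeta$ is thus stationary for a Gaussian autoregression. Such a law exists only if $|1-b/\mathsf N|<1$, and it is then centered Gaussian with variance $1/(1-(1-b/\mathsf N)^2)$. In particular, $2\mathsf N>b$ almost surely. Fatou's lemma and Jensen's inequality give

$$
\liminf W_j\ge\mathbb E\Big[1+\frac{b^2\zeta^2}{\mathsf N^2}\Big]=\mathbb E\frac{2\mathsf N}{2\mathsf N-b}\ge\frac{2\,\mathbb E\mathsf N}{2\,\mathbb E\mathsf N-b}.
$$

The function $x/(x-b)$ decreases for $x>b$, and $2\,\mathbb E\mathsf N\le\lim z_\gamma/z$. This again contradicts the assumed failure. ∎

**Proof of Theorem 4.** By (19) and $\mathbb EQ=O(pz)$,

$$
\sum_jb_j\big[(z_\gamma-b_j)W_j-z_\gamma\big]\le(C\gamma+o(1))\,pz^2.
$$

By Lemma A.7, each bracket is at least $-o(z)$. Since $\sum_jb_j\le pz$, the same bound holds with absolute values around the brackets. Replacing $z_\gamma$ by $2\bar N$ costs $O(\gamma pz^2)$. As $\gamma$ is arbitrary,

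$$
\sum_jb_j\big|(2\bar N-b_j)W_j-2\bar N\big|=o(pz^2). \tag{24}
$$

We next show that $2\bar N=(1+o(1))z$. Lemmas A.2 and A.7 give

$$
\sum_j\frac{b_j}{z_\gamma-b_j}\le(1+o(1))\frac{2p\bar N}{z_\gamma}<p
$$

for large $r$. By (4), $z_\gamma>z$. Hence $2\bar N\ge z-o(z)$.

Suppose that $2\bar N\ge(1+\gamma)z$ along a subsequence. Then $2\bar N-b_j\ge\gamma z$ for all $j$, and (24) gives

$$
\mathbb EQ=\sum_j\frac{2\bar Nb_j}{2\bar N-b_j}+o(pz)\le\sum_j\frac{zb_j}{z-b_j}+o(pz)=(1+o(1))\,pz.
$$

This contradicts Lemma A.2. So $2\bar N=(1+o(1))z$.

Put $W_j^*=z/(z-b_j)$. Equation (24) and Lemma A.2 now read

$$
\sum_jb_j(z-b_j)|W_j-W_j^*|=o(pz^2),\qquad\sum_jb_j(W_j-W_j^*)=o(pz).
$$

By Assumption 2(d), the first relation gives $\sum_{j\ge2}b_j|W_j-W_j^*|=o(pz)$. The second then gives the same bound for $j=1$. Finally, $\mathbb Ev_j^2=(1+O(\varepsilon))W_j$ by Lemma A.1. ∎

### A.3 Proofs of Proposition 1 and the Corollaries

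**Proof of Proposition 1.** Let $\Phi(A)=-\log\det(I-A)-\log\det(I+A)$, which is convex for $\|A\|_{\rm op}<1$. We have $R_p(H)\le1$ exactly when some $t>\|H\|_{\rm op}$ satisfies

$$
t\,\Phi(H/t)\le pt\big(1-\log(pt^2)\big).
$$

The left side is jointly convex in $(H,t)$ and the right side is concave, so the unit ball is convex. The function $R_p$ is even and homogeneous, and it is positive away from zero by the bounds below. It is therefore a norm.

At the root of (4),

$$
\|H\|_F^2/z\le\Phi(H/\sqrt z)\le\sum_j\frac{b_j}{z-b_j}=p.
$$

The upper bound gives $R_p^2\le pz\le\|H\|_F^2+p\lambda_1^2$. The lower bound and $\exp(x-1)\ge x$ give $R_p\ge\|H\|_F$. The inequalities $\Phi\ge0$ and $z\ge\lambda_1^2$ give $R_p\ge\exp(-\frac12)\sqrt p\,\lambda_1$.

For the moment bound, take expectations at $x=Hg$ in

$$
\|x\|^p\le(pz)^{p/2}\exp\big(-p/2+\|x\|^2/(2z)\big).\qquad∎
$$

**Proof of Corollary 1.** In part 1, $z\ge\|H\|_F^2/p$ gives $b_1=o(z)$. Hence $q_j=(1+o(1))b_j/\|H\|_F^2$ uniformly in $j$, and these are the weights in $\partial_\nu\log\|H\|_F$.

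In part 2, we always have

$$
1-q_1=\frac1p\sum_{j\ge2}\frac{b_j}{z-b_j}\le\frac{p_c}p.
$$

This proves the claim along subsequences with $q_1\to0$. If $q_1$ stays bounded away from zero, then $z=b_1(1+1/(pq_1))=(1+o(1))b_1$. The gap then gives $1-q_1=(1+o(1))p_c/p$. The last statement follows from $p_c\le\|H\|_F^2/(c\lambda_1^2)$. ∎

**Proof of Corollary 2.** On $\Gamma$, we have $K=\operatorname{diag}(\exp(2\tau),\exp(-2\tau)I_{r-1})$. For $|\tau-\tau_*|\le1$,

$$
b_1/b_2=\Theta\big(r/(p+2)\big)\to\infty,\qquad\frac{\|H\|_F^2+p\lambda_1^2}{(\operatorname{tr}H)^2}=O(1/r).
$$

So Assumption 2 holds on this interval with exponent $c/2$, for large $r$. Write $q=q_1$. Since $\|K^{-1/2}(\partial_\tau K)K^{-1/2}\|_{\rm op}=2$, Theorem 2 and (6) give

$$
\dot\tau=-\frac{pz}{\operatorname{tr}H}\big(2q-1+o(1)\big)
$$

uniformly on the interval. Solving (6) for $b_1/z$ and $b_2/z$ gives

$$
\exp(8\tau)=\frac q{1+pq}\cdot\frac{r-1+p(1-q)}{1-q}.
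$$

Thus $q=1/2$ exactly at $\tau_*$, and $0<8\,d\tau/dq\le1/q+1/(1-q)$. It follows that $2q-1$ has the sign of $\tau-\tau_*$, and that $|2q-1|\ge\tanh(4|\tau-\tau_*|)$.

The flow therefore enters an $o(1)$-neighborhood of $\tau_*$ and stays there. Substituting into $\lambda_1=\exp(2\tau)$ and $\operatorname{tr}H=\exp(2\tau)+(r-1)\exp(-2\tau)$ gives the stated values. ∎
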